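# Consistency and minimal penalty of the Wilcoxon-type Bayesian information criterion under arbitrary designs

Claude

*Autonomous unpublished manuscript*

## Summary

Wang (2009) proved that the Wilcoxon-type generalized BIC is consistent when the number $p$ of covariates is fixed, the leverages vanish and the errors have finite Fisher information. We study the same criterion for any deterministic design and independent errors from any fixed distribution. For fixed $p$ and a diverging penalty, we obtain a signal condition with a sharp constant, assuming nothing about densities, moments or leverages.

For growing $p$, we consider exhaustive search over models with at most $K$ covariates and a penalty $\lambda$ per covariate. We suppose that $K\lambda$ and $\log p$ are $o(n)$, that the true model has size $s=o(\log p)$, and that each omitted covariate costs a sufficiently large multiple of $\lambda$ in expected dispersion. If the errors have an exponential moment, the smallest penalty that is consistent for all designs is $\tau_*\log p$ to first order, for an explicit constant $\tau_*$. If their tail is regularly varying and $p\le n$, the criterion is consistent for all designs if and only if $p\,\mathrm{pr}(|\epsilon|>\lambda)\to0$. For larger $s$ and errors with an exponential moment, a penalty of order $s+\log p$ suffices, and skewed errors show that this order cannot be reduced.

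*Some key words:* BIC; Consistency of model selection; Heavy tail; Leverage; Lewis weight; Minimal penalty; Rank regression.

## 1. Introduction

Rank-based versions of Schwarz's (1978) BIC are intended to select a regression model without a parametric likelihood. Wang (2009) combined the dispersion function of Jaeckel (1972) with a penalty of $(\tau/2)\log n$ per covariate, where $\tau=(\sqrt{12}\int f^2)^{-1}$ and $f$ is the error density. Her Theorem 1 gives consistency for fixed $p$. It requires that $n^{-1}X'X$ has a positive definite limit, that the largest leverage tends to zero, that $f$ has finite Fisher information, and that the limiting dispersion of each candidate has a unique minimizer.

Later work has allowed $p$ to grow. Chen & Chen (2008) extended BIC to large model spaces; Kim et al. (2012) showed that, for least squares, the admissible growth of $p$ depends on the error tail; and Lee et al. (2014) treated quantile regression. For rank losses, Wang et al. (2020), Zhou et al. (2024) and Zhang et al. (2026) used high-dimensional criteria to tune penalized estimators. These rank-based results rely on bounded covariates, eigenvalue conditions and a regular density for the difference of two errors, and they do not identify the smallest admissible penalty. For estimation, Yohai & Maronna (1979) showed that monotone M-estimators need no leverage condition, under assumptions linking the score to the error law.

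This paper asks what the Wilcoxon-type criterion can do when the design is unrestricted, so that it may contain, for example, indicators of rare categories. Theorem 1 settles the case of fixed $p$ up to boundary cases. Theorem 2 gives sufficient conditions for growing $p$, for every design and every error law. Theorem 3 gives lower bounds on the penalty. For sparse models, the two bounds meet whenever the errors have an exponential moment, and also for regular heavy tails when $p\le n$. We know of no earlier determination of the minimal penalty over all designs for a rank criterion.

## 2. Wilcoxon-type rank regression

Let $Y=\alpha1_n+X\beta+\epsilon$, where $X$ is a deterministic $n\times p$ matrix, and $X$, $\beta$ and $p$ may depend on $n$. The errors are independent with a common distribution function $F$ that does not depend on $n$. Nothing else is assumed about $F$ unless stated. Because of the intercept, we may take zero to be a median of $F$. When $F$ has no square-integrable density, we set $\tau=0$.

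The Wilcoxon dispersion of $y\in\mathbb R^n$ can be written as
$$W(y)=\frac{\sqrt3}{n+1}\sum_{i<j}|y_i-y_j|.$$
Define
$$\rho(x)=\sqrt3\,E(|x-\epsilon_1|-|\epsilon_1|),\qquad \ell_t(x)=\rho(x)-\rho(x-t),\qquad g(t)=-E\ell_t(\epsilon_1).$$
The function $\rho$ is nonnegative, convex and $\sqrt3$-Lipschitz, with $\rho(0)=0$ and $\rho(x)/|x|\to\sqrt3$ as $|x|\to\infty$. To first order, $\ell_t(\epsilon_i)$ is the reduction in dispersion obtained by moving the $i$th fitted value by $t$. Moving all fitted values by $v\in\mathbb R^n$ gives the reduction $\Delta(v)=W(\epsilon)-W(\epsilon-v)$, and
$$D(v)=-E\Delta(v)=\frac1{n+1}\sum_{i<j}g(v_i-v_j).$$
These expectations are finite for every $F$.

## 3. The criterion and its critical constant

### 3·1. Definition

Index models by subsets $A$ of $\{1,\ldots,p\}$. Let $S$ be the support of $\beta$, and let $s=|S|$. The criterion minimizes
$$W_A+\lambda|A|,\qquad W_A=\min_bW(Y-X_Ab),\tag{1}$$
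over a class of candidates that contains $S$. Throughout, $\lambda=\lambda_n\to\infty$; Wang's criterion has $\lambda=(\tau/2)\log n$. We call (1) *consistent* if $S$ is its unique minimizer with probability tending to one.

The separation of model $A$ from the truth is
$$\Gamma_A=\min_bD(X_Ab-X\beta).$$
Let $z_A$ be the Euclidean distance from $X\beta$ to the span of $1_n$ and $X_A$. Lemma 1 in the Appendix shows that, for every $F$, there is $c>0$ with
$$\Gamma_A\ge c\min(z_A^2,z_A).\tag{2}$$

### 3·2. The critical constant

For $0<M\le\infty$, let
$$\tau(M)=\inf\big[\kappa>0:\ E\exp\{\ell_t(\epsilon_1)/\kappa\}\le1\text{ for all real }|t|\le M\big],\qquad\tau_*=\tau(\infty).\tag{3}$$
Wang motivated her penalty by the artificial likelihood $\exp(-W/\tau)$. A true likelihood ratio has expectation at most one, and (3) asks for this property for shifts of size up to $M$. The inequality in (3) is the central condition of van Erven et al. (2015) for the loss $\rho$.

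**Proposition 1.** *(a) The function $\tau(M)$ is nondecreasing, is finite for $M<\infty$, and tends to $\tau$ as $M\to0$.*

*(b) We have $\tau_*<\infty$ if and only if $Ee^{a|\epsilon_1|}<\infty$ for some $a>0$.*

*(c) For normal and logistic errors $\tau_*=\tau$. For Laplace errors $\tau_*=3\tau/2$.*

## 4. Asymptotic properties

### 4·1. A fixed number of covariates

**Theorem 1.** *Let $p$, $S$ and the candidate class be fixed, and let $F$ and the designs be arbitrary. Criterion (1) is consistent if*

*(i) $\liminf\Gamma_A/\lambda>s-|A|$ for each candidate with $|A|<s$, and*

*(ii) $\Gamma_A\to\infty$ for each candidate $A\ne S$ with $|A|=s$.*

*Conversely, consistency implies $\liminf\Gamma_A/\lambda\ge s-|A|$ for each candidate with $|A|<s$.*

**Corollary 1.** *Let $p$ and $\beta$ be fixed, let $X$ be centred, and let $\lambda=a\log n$ for any $a>0$. For every $F$, criterion (1) is consistent if the smallest eigenvalue of $X'X$, divided by $(\log n)^2$, tends to infinity. For no $F$ can this eigenvalue condition be weakened.*

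Of Wang's assumptions, therefore, only independence, identical distribution and a much weaker eigenvalue condition are needed. The errors may be discrete or singular and need not have any moment. The reason is that $g(t)$ is a squared $L_2$ distance between translates of $F$, so it is always at least quadratic near zero.

### 4·2. A growing number of covariates

From now on the candidates are all sets with at most $K$ elements, where $K\ge\max(s,1)$. Let $h_K$ be the largest leverage in any model containing the intercept and at most $2K$ covariates.

**Theorem 2.** *For every $F$ and $\delta\in(0,1)$ there is a constant $C_0=C_0(F,\delta)$ with the following property. Let $M=M_n\in[\delta,\infty]$, and let $\kappa=\kappa_n$ be finite with $\kappa\ge\max\{\delta,\tau(M)\}$. Suppose that $K\lambda=o(n)$, that $\lambda/\kappa\to\infty$, and that*
$$\lambda\ge\kappa\{(1+\delta)\log p+C_0s\},\tag{4}$$
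$$\Gamma_A\ge C_0\lambda|S\setminus A|\quad\text{for all candidates }A.\tag{5}$$
*Suppose also that either*
$$\text{(a) }\min(n,p)\,\mathrm{pr}(|\epsilon_1|>M)\to0,\qquad\text{or}\qquad\text{(b) }K\lambda h_K\to0.$$
*Then criterion (1) is consistent.*

Under (a), the design enters only through the separation condition (5). The choice $M=\infty$ always satisfies (a), and it is available when the errors have an exponential moment. Under (b) one may take $M$ small, so that $\kappa$ is close to Wang's $\tau$. The conclusion also holds with any data-dependent penalty $\hat\lambda$ such that $\hat\lambda/\lambda\to1$ in probability.

The proof, in the Appendix, has three parts. First, $\Delta(v)$ is compared with $\sum_i\ell_{v_i}(\epsilon_i)$, with a remainder that is controlled for every $F$ and every spread of the $v_i$. Secondly, (3) bounds this sum for shifts up to $M$. Thirdly, larger shifts help only at observations with $|\epsilon_i|>M$, and a determinant argument shows that no design can exploit these observations under (a).

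### 4·3. The minimal penalty

**Theorem 3.** *(a) Suppose that $p\to\infty$, $\log p=o(n)$ and $\limsup\lambda/\log p<\tau_*\le\infty$. There are designs with entries in $\{0,1\}$ for which, when $\beta=0$, the probability of selecting the true model tends to zero.*

*(b) Suppose that $\min(n,p)\,\mathrm{pr}\{\sqrt3|\epsilon_1|>(1+\delta)\lambda\}\not\to0$ for some $\delta>0$. There are designs for which (1) is inconsistent when $\beta=0$.*

*(c) Suppose that zero is not a median of $\epsilon_1+\epsilon_2-2\epsilon_3$. There is $c=c(F)>0$ such that the following holds when $s\to\infty$, $s\le n/4$, $s<K\le p$ and $\lambda\le cs$. For some designs, the probability of selecting $S=\{1,\ldots,s\}$ tends to zero whatever the nonzero coefficients are. In these designs (5) holds once the coefficients are large enough.*

Call a penalty *design-free* if there is a constant $C_0$ such that (1) is consistent for all sequences of designs and coefficient vectors that have at most $s$ nonzero coefficients and satisfy (5).

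**Corollary 2.** *Suppose that $p\to\infty$, $\log p=o(n)$, $K\lambda=o(n)$ and $s=o(\log p)$.*

*(a) For every $F$, the penalty is design-free if $\liminf\lambda/\log p>\tau_*$, and is not design-free if $\limsup\lambda/\log p<\tau_*$.*

*(b) Let $p\le n$, and let $-\log\mathrm{pr}(|\epsilon_1|>x)$ be regularly varying with index in $[0,1)$. The penalty is design-free if $p\,\mathrm{pr}\{\sqrt3|\epsilon_1|>(1-\delta)\lambda\}\to0$ for some $\delta\in(0,1)$. It is design-free only if $p\,\mathrm{pr}\{\sqrt3|\epsilon_1|>(1+\delta)\lambda\}\to0$ for every $\delta>0$.*

*(c) Let $p\le n$, and let $\mathrm{pr}(|\epsilon_1|>x)$ be regularly varying. The penalty is design-free if and only if $p\,\mathrm{pr}(|\epsilon_1|>\lambda)\to0$.*

Part (b) covers lognormal tails and Weibull tails of shape below one. Part (c) covers the $t$ and non-normal stable laws.

The term $C_0s$ in (4) cannot be removed. For exponential errors, $\mathrm{pr}(\epsilon_1+\epsilon_2\le2\epsilon_3)=4/9$ and $0<\tau_*<\infty$. By Theorems 2 and 3, when $K\lambda=o(n)$ and $s<K\le p$, the minimal design-free penalty then has exact order $s+\log p$.

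## 5. Examples

Consider Wang's own penalty $\lambda=(\tau/2)\log n$, with $p\to\infty$, $s=o(\log p)$ and $K\log n=o(n)$. Table 1 follows from Proposition 1, Theorem 3 and Corollary 2. In each case where the penalty is design-free, one may take $K=p$ and search all subsets.

Table 1: *Number of covariates that Wang's penalty tolerates over all designs.*

| Errors | $\tau_*/\tau$ | Design-free | Not design-free |
|---|---|---|---|
| Normal, logistic | $1$ | $p\asymp n^a$, $a<1/2$ | $p\asymp n^a$, $a>1/2$ |
| Laplace | $3/2$ | $p\asymp n^a$, $a<1/3$ | $p\asymp n^a$, $a>1/3$ |
| $t_\nu$ | $\infty$ | $p=o\{(\log n)^\nu\}$ | otherwise |

If $K\lambda h_K\to0$ and (5) holds, Theorem 2(b) gives consistency for $p\asymp n^a$, $a<1/2$, under every law with $\tau>0$. The losses in the last two rows are thus caused by leverage.

## 6. Discussion

The lower bounds concern the worst design. For regular designs, the tuning results cited in §1 allow some true models larger than $\log p$ without a term $s$ in the penalty. Theorem 2 does not recover that feature, and Theorem 3(c) shows that no result for arbitrary designs and errors can.

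We have not determined whether the term $s$ is needed for symmetric errors. Nor have we found the exact threshold for irregular heavy tails, or the best constant in (5) when $p$ grows. The constant $\tau_*$ depends on $F$, and its estimation is not addressed here.

## Appendix

### *Preliminary results*

We multiply $W$, $D$, $\Gamma_A$ and $\lambda$ by $(n+1)/n$. This changes neither the selected model nor the arguments, and it makes the normalizing factor $1/n$. Positive constants $c$ and $C$ depend only on $F$ and $\delta$ unless indicated. The concentration inequalities of Hoeffding and McDiarmid and the Sudakov–Fernique inequality are used as in Boucheron et al. (2013).

Write $Z=\epsilon_1-\epsilon_2$, $F_t=F(\cdot+t)$ and $G(v)=\sum_ig(v_i)$. Call $v$ *centred* if $G(v)\le G(v-a1_n)$ for all $a$. Every vector can be centred by adding a constant, which leaves $\Delta$ and $D$ unchanged. The identity in part (a) below is the one-dimensional energy identity (Székely & Rizzo, 2013).

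**Lemma 1.** *(a) We have $g(t)=\sqrt3E(|t|-|Z|)_+=\sqrt3\|F_t-F\|_2^2$. The function $g$ is even, convex and $\sqrt3$-Lipschitz, $g(4t)\le16g(t)$, and $g(t)\ge c_0\min(t^2,|t|)$ for some $c_0>0$.*

*(b) As $t\to0$, $g(t)/t^2\to1/(2\tau)\le\infty$. If $\tau>0$, then $g$ is continuously differentiable, $g'(t)=t/\tau+o(t)$, and $\|F_t-F-tf\|_q=o(t)$ for $q=1,2$.*

*(c) We have $D(v)\le G(v)$ for all $v$, and $G(v)\le2D(v)$ for centred $v$.*

*Proof.* (a) Since $Z$ is symmetric, $g(t)=\sqrt3E(|Z-t|-|Z|)=\sqrt3E(|t|-|Z|)_+$. For $t>0$, Fubini's theorem gives $\int\mathrm{pr}\{\epsilon_1,\epsilon_2\in(x,x+t]\}\,dx=E(t-|Z|)_+$. Hence $g^{1/2}$ is subadditive, and $g(kt)\le k^2g(t)$ for integers $k$. For $0<t\le1$, the choice $k=\lceil1/t\rceil$ gives $g(t)\ge g(1)t^2/4$, where $g(1)>0$ because $F_1\ne F$. For $t\ge1$, convexity gives $g(t)\ge g(1)t$.

(b) If $\liminf g(t)/t^2<\infty$, the densities $(F_t-F)/t$ are bounded in $L_2$ along a sequence $t\downarrow0$. A weak limit is then a square-integrable density of $F$. If $f\in L_2$, the expansions of $F_t$ follow from continuity of translation. Moreover, $Z$ then has a continuous density equal to $\int f^2$ at zero, and $g'(t)=\sqrt3\,\mathrm{sgn}(t)\,\mathrm{pr}(|Z|\le|t|)$.

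(c) For any index set $I$, part (a) gives
$$\frac1{2|I|}\sum_{i,j\in I}g(v_i-v_j)=\sum_{i\in I}g(v_i)-\frac{\sqrt3}{|I|}\Big\|\sum_{i\in I}(F_{v_i}-F)\Big\|_2^2.\tag{A1}$$
Taking all indices proves the first claim. For the second, average $G(v)\le G(v-v_j1_n)$ over $j$. □

Inequality (2) follows, because $\sum_i\min(v_i^2,|v_i|)\ge\min(\|v\|_2^2,\|v\|_2)$.

We record three facts, stated for $t>0$; negative $t$ is treated by reflection. First, $|\ell_t|\le\sqrt3t$, so Hoeffding's lemma gives
$$\log Ee^{\theta\ell_t(\epsilon_1)}\le-\theta g(t)+3\theta^2t^2/2.\tag{A2}$$
Secondly, $\ell_t$ is nondecreasing and $\ell_t(t)=\rho(t)$, so
$$Ee^{\ell_t(\epsilon_1)/\kappa}\le1\quad\Longrightarrow\quad\mathrm{pr}(\epsilon_1>t)\le e^{-\rho(t)/\kappa}.\tag{A3}$$
Thirdly, there is $t_0$ such that, for $t\ge t_0$,
$$\rho(t/4)\ge t/4,\qquad\ell_t(x)\le-t/2\quad(x\le t/4).\tag{A4}$$
By Jensen's inequality and continuity, the inequality in (3) holds for every positive $\kappa\ge\tau(M)$.

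**Lemma 2.** *For each $\zeta>0$ there is $\kappa_1$ with the following property. If $\kappa\ge\kappa_1$ and $\mathrm{pr}(|\epsilon_1|>x)\le\exp\{-(1+\zeta)\sqrt3x/\kappa\}$ for $\kappa\le x\le M$, then $\tau(M)\le\kappa$.*

*Proof.* Let $B\ge4$, $\kappa\ge t_0$ and $B\kappa<t\le M$. Use (A4), the bound $\ell_t(x)\le\sqrt3\min(x,t)$ for $x>0$, and integration by parts. These give
$$Ee^{\ell_t(\epsilon_1)/\kappa}\le e^{-t/(2\kappa)}+(1+\zeta^{-1})e^{-\sqrt3\zeta t/(4\kappa)},$$
which is at most one if $B=B(\zeta)$ is large.

Now let $0<t\le B\kappa$. The variance $\sigma_t^2$ of $\ell_t(\epsilon_1)$ is at most $12E\min(\epsilon_1^2,t^2)$, which is $o(t^2)$ as $t\to\infty$. By Lemma 1(a), $\sigma_t^2/g(t)=o(\kappa)$ as $\kappa\to\infty$, uniformly over these $t$. Hence, for large $\kappa$,
$$Ee^{\{\ell_t(\epsilon_1)+g(t)\}/\kappa}\le1+e^{2\sqrt3B}\sigma_t^2/\kappa^2\le e^{g(t)/\kappa}.\qquad\square$$

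Fix $\delta\in(0,1)$. If $\tau=0$, choose $\eta\in(0,\delta]$ such that $g(t)\ge6t^2/\delta$ for $|t|\le\eta$, and put $e(t)=g(t)1(|t|\le\eta)/2$. If $\tau>0$, put $e(t)=0$. Let $\bar t$ be the projection of $t$ onto $[-M,M]$, and define
$$\xi_t(x)=\ell_{\bar t}(x)-\rho(\bar t-t)+e(t).$$
Since $\rho(a+b)\ge\rho(a)+\rho(b)$ for $a$ and $b$ of the same sign, and $\rho$ is $\sqrt3$-Lipschitz,
$$\ell_t(x)+e(t)\le\xi_t(x)+2\sqrt3(|t|-M)_+1(|x|>M).\tag{A5}$$

**Lemma 3.** *There is $c_1=c_1(F,\delta)\in(0,\delta]$ with the following property. If $M\ge\delta$, $\kappa\ge\max\{\delta,\tau(M)\}$ and $\tilde\kappa=(1+\delta/4)\kappa$, then*
$$E\exp[\{\xi_t(\epsilon_1)+c_1g(t)\}/\tilde\kappa]\le1\quad(t\in\mathbb R).$$

*Proof.* We first show that $\Lambda(\theta)=\log Ee^{\theta\ell_t(\epsilon_1)}$ satisfies $\Lambda(1/\tilde\kappa)\le-cg(t)/\tilde\kappa$ for $0<t\le M$. Note that $1-\kappa/\tilde\kappa\ge\delta/5$. Let $B\ge t_0/\delta$ be a large constant.

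Suppose that $t>B\kappa$. By (A3) and (A4), the event $\epsilon_1>t/4$ has probability at most $e^{-t/(4\kappa)}$. Apply Hölder's inequality with exponent $\tilde\kappa/\kappa$ on this event, and (A4) on its complement. Then
$$e^{\Lambda(1/\tilde\kappa)}\le e^{-\delta t/(20\kappa)}+e^{-t/(2\tilde\kappa)}\le e^{-\delta t/(40\kappa)}.$$
This suffices because $g(t)\le\sqrt3t$.

Suppose that $t\le B\kappa$. Then $t^2\le C\kappa g(t)$. By (A2), $\Lambda(a/\kappa)\le-ag(t)/(2\kappa)$ for a small constant $a\le1/2$. Also $\Lambda(1/\kappa)\le0$, so convexity of $\Lambda$ gives $\Lambda(1/\tilde\kappa)\le-a\delta g(t)/(10\kappa)$.

This proves the lemma when $|t|\le M$ and $e(t)=0$. When $e(t)>0$, it follows from (A2) and the choice of $\eta$, for any $c_1\le1/4$. When $|t|>M$, use
$$g(t)\le g(M)+\sqrt3(|t|-M)\le C\{g(M)+\rho(\bar t-t)\},$$
which holds because $\sqrt3|z|\le2\rho(z)+C$ and $g(M)\ge g(\delta)$. □

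Next we linearize the dispersion. Let $\hat F$ be the empirical distribution function of the errors, and put
$$H_i(x)=1(\epsilon_i-v_i\le x)-1(\epsilon_i\le x),\qquad H=\sum_iH_i,\qquad\bar H=EH=\sum_i(F_{v_i}-F).$$
A vector with empirical distribution function $\hat F$ has dispersion $\sqrt3n\int\hat F(1-\hat F)$. Also $\rho'=\sqrt3(2F-1)$ almost everywhere. Therefore, for every $v$,
$$\Delta(v)=\sum_i\ell_{v_i}(\epsilon_i)+2\sqrt3\int H(\hat F-F)+\frac{\sqrt3}n\|H\|_2^2.\tag{A6}$$
Write this as $\Delta(v)=\sum_i\ell_{v_i}(\epsilon_i)+Q(v)+R(v)$, where $Q(v)=\sqrt3\|\bar H\|_2^2/n\ge0$.

**Lemma 4.** *Let $\bar r_n=o(n)$ and $\zeta>0$. For all large $n$, all $r\in[1,\bar r_n]$ and all centred $v$ with $G(v)\le r$,*
$$Q(v)\le\sum_ie(v_i)+\zeta r,\qquad\mathrm{pr}\{|R(v)|>\zeta r\}\le4e^{-r}.$$

*Proof.* Put $\omega=(nr)^{1/2}$. All $o(\cdot)$ terms are uniform in $r$ and $v$; in particular $r=o(\omega)$. For $a\in(0,1]$, let $I=\{i:|v_i|\le a\}$, and let $H_I$ and $\bar H_I$ denote the sums over $I$. We have $\|H_i\|_1=\|H_i\|_2^2=|v_i|$. By Lemma 1(a),
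$$\|v\|_1\le C\omega,\qquad\sum_Iv_i^2\le Cr,\qquad\|\bar H\|_2\le\omega.$$
Moreover, $|I^c|$ and the $L_1$ and $L_2$ norms of $H-H_I$ and $\bar H-\bar H_I$ are at most $C_ar=o(\omega)$.

*Step 1.* We have $E\|H-\bar H\|_2\le\|v\|_1^{1/2}$, and changing $\epsilon_i$ changes this norm by at most $(2|v_i|)^{1/2}$. By McDiarmid's inequality, $\|H-\bar H\|_2\le2(r\|v\|_1)^{1/2}=o(\omega)$ with probability at least $1-e^{-r}$. On this event, $(\|H\|_2^2-\|\bar H\|_2^2)/n=o(r)$.

The inequality $\mathrm{pr}(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ of Massart (1990) gives $\|\hat F-F\|_\infty\le r/\omega$ with probability at least $1-2e^{-r}$. To bound $R(v)$, it therefore remains to show that $\|H_I\|_1$ is an arbitrarily small multiple of $\omega$, for a suitable $a$, with probability at least $1-e^{-r}$.

*Step 2: the case $\tau>0$.* Centring gives $\sum_ig'(v_i)=0$. By Lemma 1(b), there is a function $\theta(a)$, tending to zero with $a$, such that $|\sum_Iv_i|\le\theta(a)\omega+C|I^c|$ and
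$$\|\bar H_I\|_q\le C\theta(a)\omega+o(\omega)\quad(q=1,2).$$
Taking $q=2$ and $a$ small gives the bound on $Q(v)$. For any $x>1$, splitting the integral at $\pm x$ gives
$$E\|H_I-\bar H_I\|_1\le(2x\|v\|_1)^{1/2}+2\|v\|_1\,\mathrm{pr}(|\epsilon_1|>x-1).$$
The right side is an arbitrarily small multiple of $\omega$ when $x$, and then $n$, is large. By McDiarmid's inequality, the norm exceeds its mean by more than $(2r\sum_Iv_i^2)^{1/2}=o(\omega)$ with probability at most $e^{-r}$.

*Step 3: the case $\tau=0$.* Here
$$\|H_I\|_1\le\Big(n\sum_Iv_i^2\Big)^{1/2}\le\omega\sup_{0<t\le a}\{t^2/g(t)\}^{1/2},$$
and the supremum tends to zero with $a$.

To bound $Q(v)$, take $a=\eta$. For $j\in I$, the inequality $G(v)\le G(v-v_j1_n)$ gives
$$\sum_{i\in I}g(v_i)\le\sum_{i\in I}g(v_i-v_j)+\sqrt3|v_j||I^c|.$$
Average over $j\in I$, noting that $|I|\ge n/2$ for large $n$, and apply (A1). The result is
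$$\sqrt3\|\bar H_I\|_2^2/n\le\frac12\sum_Ig(v_i)+O(r\omega/n)=\sum_ie(v_i)+o(r).$$
Finally, $\|\bar H\|_2^2=\|\bar H_I\|_2^2+o(\omega^2)$. □

The next lemma controls the last term of (A5). Its first step is the determinant argument of Lewis (1978). Versions for Huber-type losses appear in Musco et al. (2021) and Jambulapati et al. (2023). The second step avoids a union bound over scales.

**Lemma 5.** *Let $V\subset\mathbb R^n$ be an $m$-dimensional subspace containing $1_n$. Let $M\ge\delta$, $q=\mathrm{pr}(|\epsilon_1|>M)$ and $T(v)=\sum_i(|v_i|-M)_+1(|\epsilon_i|>M)$. Then*
$$E\sup_{r>0}\ \sup_{v\in V,\,G(v)\le r}T(v)/r\le C\{mq+(mq)^{1/2}\}.$$

*Proof.* We may assume that $M<\infty$. Let $w_i(r)=\sup\{|v_i|:v\in V,\ G(v)\le r\}$. This function is concave and increases continuously from $0$ to $\infty$.

*Step 1.* Let $\phi(0)=0$ and $\phi'(z)=\min(z,1)$ for $z\ge0$. Consider $n\times m$ matrices $U$, with rows $U_i$, whose columns form a basis of $V$. Among them, maximize
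$$(r/c_0)\log|\det U|-\sum_i\phi(\|U_i\|_2),$$
where the determinant is taken relative to a fixed basis of $V$. The maximum is attained, since the sum grows linearly in $U$. At the maximum,
$$\sum_i\min(1,\|U_i\|_2^{-1})U_i'U_i=(r/c_0)I_m.$$
Let $v=U\theta$ with $\|\theta\|_2=1$. Then $|v_i|\le\|U_i\|_2$, so $r/c_0\le\sum_i\min(v_i^2,|v_i|)\le G(v)/c_0$. By convexity, $G(U\theta)\le r$ therefore implies $\|\theta\|_2\le1$, and so $w_i(r)\le\|U_i\|_2$. Taking the trace gives $\sum_i\min\{w_i(r)^2,w_i(r)\}\le mr/c_0$. Consequently,
$$a_i(r)=r^{-1}w_i(r)1\{w_i(r)\ge M\}\quad\text{satisfies}\quad\sum_ia_i(r)\le Cm.\tag{A7}$$

*Step 2.* Let $w_i(r_i)=M$ and $b_i=M/r_i$. Since $g(M)\le r_i$, we have $b_i\le C$. Applying (A7) at $r=M/b$ shows that at most $Cm/b$ of the $b_i$ exceed $b$. Integration over $b$ gives $\sum_ib_i^2\le Cm$.

The function $a_i$ vanishes before $r_i$ and is nonincreasing afterwards, starting from $b_i$. It is thus a difference of two nondecreasing functions with values in $[0,b_i]$.

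Put $\chi_i=1(|\epsilon_i|>M)$, and let $N_i$ be independent standard normal variables. For nondecreasing functions $x_i$ with values in $[0,b_i]$,
$$\sum_i\chi_i\{x_i(r)-x_i(r')\}^2\le|u(r)-u(r')|,\qquad u(r)=\sum_i\chi_ib_ix_i(r)\le\sum_i\chi_ib_i^2.$$
Sudakov–Fernique comparison with Brownian motion at time $u(r)$ gives
$$E\Big\{\sup_r\sum_iN_i\chi_ix_i(r)\,\Big|\,\epsilon\Big\}\le\Big(\sum_i\chi_ib_i^2\Big)^{1/2}.$$
By symmetrization, $E\sup_r\sum_i(\chi_i-q)a_i(r)\le C(mq)^{1/2}$. The lemma follows from (A7) and $T(v)/r\le\sum_i\chi_ia_i(r)$. □

The last lemma is a quantitative form of the usual convexity argument (Pollard, 1991).

**Lemma 6.** *Let $\mathcal B$ be the unit ball of a normed space of dimension $d$, and let $0<\gamma\le1/2$. There is a $\gamma$-net $\mathcal N\subset\mathcal B$ with at most $(3/\gamma)^d$ points. If $\varphi$ is convex, $\varphi(0)=0$ and $\varphi\le a$ on $4\mathcal N$, then $\varphi$ is $2a$-Lipschitz on $\mathcal B$.*

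*Proof.* The size bound is the standard volume estimate. Since $\mathcal B\subset\mathcal N+\mathcal B/2$, the convex hull of $4\mathcal N$ contains $2\mathcal B$. Hence $\varphi\le a$ on $2\mathcal B$, and $\varphi(v)\ge-\varphi(-v)\ge-a$ there. A convex function bounded by $a$ in absolute value on $2\mathcal B$ is $2a$-Lipschitz on $\mathcal B$. □

We apply Lemma 6 to $\mathcal B=\{v\in V:D(v)\le r\}$, where $V$ is spanned by $1_n$ and some columns of $X$, and vectors differing by a constant are identified. Both $D$ and $-\Delta$ are convex, and $D\le16r$ on $4\mathcal N$. Concavity of $\Delta$ and $\Delta(0)=0$ also give the following fact:

(A8) If $\Delta\le-x\le0$ on $\{v\in V:D(v)=r\}$, then $\Delta\le-x$ on $\{v\in V:D(v)\ge r\}$.

### *Proofs of the main results*

*Proof of Theorem 1.* Let $V$ be the span of $1_n$ and all the columns of $X$, and let $r=r_n\to\infty$. Suppose that $v$ satisfies $D(v)\le16r$, and put $t_{ij}=v_i-v_j$. By Lemma 1, $\max|t_{ij}|\le Cr$. Each pair of indices meets fewer than $2n$ pairs, and $0\le|Z|+|t|-|Z-t|\le2\min(|Z|,|t|)$. Hence
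$$\mathrm{var}\,\Delta(v)\le\frac{24}n\sum_{i<j}E\min(Z^2,t_{ij}^2).$$
For each $\zeta>0$ we have $E\min(Z^2,t^2)\le(C_\zeta+\zeta|t|)g(t)$, so this variance is $o(r^2)$. Apply Chebyshev's inequality on $\mathcal N\cup4\mathcal N$, then Lemma 6, and let $\gamma\to0$. We obtain
$$\sup_{v\in V,\,D(v)\le r}|\Delta(v)+D(v)|=o_p(r).$$
Now $W_A-W(\epsilon)$ is the minimum of $-\Delta(v)$ over $v=X_Ab-X\beta$. By (A8),
$$W_A-W(\epsilon)\ge\min(\Gamma_A,r)-o_p(r),$$
and $W_A-W(\epsilon)=\Gamma_A+o_p(r)$ when $\Gamma_A\le r$. Also $W_S\le W(\epsilon)$.

For $|A|>s$, take $r=\lambda$. For $|A|\le s$ and $A\ne S$, take $r=\Gamma_A$. In each case $S$ is preferred to $A$ with probability tending to one.

For the converse, suppose that $\Gamma_A\le(1-\zeta)(s-|A|)\lambda$ along a subsequence, where $\zeta>0$. Taking $r=s\lambda$ gives $W_A-W_S=\Gamma_A+o_p(\lambda)$, so $A$ is preferred to $S$ along it. □

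*Proof of Corollary 1.* If $S\not\subset A$, then $z_A/\log n\to\infty$, and (2) verifies the conditions of Theorem 1. For sharpness, take the single column $a_n(u_1-n^{-1}1_n)$, where $u_i$ denotes the $i$th coordinate vector. Then $X'X=a_n^2(1-1/n)$ and $\Gamma_\emptyset\le\sqrt3|a_n\beta|$. If $a_n=O(\log n)$ along a subsequence, the necessary condition of Theorem 1 fails for small $\beta\ne0$. □

*Proof of Theorem 2.* For $1\le j\le2K$, put
$$r_j=2\lambda j/c_1,\qquad y_j=(1-\delta/8)\lambda j/\tilde\kappa.$$
Then $y_j\le r_j$ and $\max_jr_j=o(n)$. Let $\mathcal V_j$ be the collection of spans of $1_n$ and $X_{S\cup B}$ with $|B|\le\min(j,K)$. It has at most $(2p)^j$ members, each of dimension at most $s+j$ modulo constants.

For each $V\in\mathcal V_j$, take a $\gamma$-net $\mathcal N$ of $\{v\in V:D(v)\le r_j\}$, with $\gamma$ to be chosen below. Represent its points by centred vectors, so that $G(v)\le2r_j$ on $\mathcal N$.

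*Step 1: large errors.* We claim that $T(v)/r_j=o_p(1)$, uniformly over all $j$ and all net points. Under (a), apply Lemma 5 to the span of $1_n$ and $X$, whose dimension is at most $2\min(n,p)$.

Under (b), suppose that a net point has $\|v\|_\infty>\delta$, and put $w=\delta v/\|v\|_\infty$. Then
$$2r_j\ge G(w)\ge c_0\|w\|_2^2\ge c_0\delta^2/h_K,$$
which is impossible for large $n$. Hence $T(v)=0$.

*Step 2: a single net point.* Let $v\in\mathcal N$. By Lemma 3 and Markov's inequality,
$$\sum_i\xi_{v_i}(\epsilon_i)+c_1G(v)\le\tilde\kappa y_j$$
with probability at least $1-e^{-y_j}$. Combine this with (A5), Lemma 4 and $D\le G$. For large $n$, with probability at least $1-5e^{-y_j}$,
$$\Delta(v)+c_1D(v)\le(1-\delta/8)\lambda j+\gamma r_j+2\sqrt3T(v).\tag{A9}$$

Now let $w$ be a centred version of $4v$, so that $G(w)\le32r_j$. Bound the terms with $|w_i|>1$ by $\sqrt3|w_i|$, and apply Hoeffding's inequality to the others. This gives $-\sum_i\ell_{w_i}(\epsilon_i)\le Cr_j$ with probability at least $1-e^{-r_j}$. Since $Q\ge0$, Lemma 4 yields
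$$-\Delta(4v)\le Cr_j\tag{A10}$$
with probability at least $1-5e^{-y_j}$. The constant here does not depend on $\gamma$.

*Step 3: all net points.* Suppose that $C_0\ge2\log(3/\gamma)$. By (4),
$$\log p+s\log(3/\gamma)\le(1-\delta/2)\lambda/\kappa,$$
whereas $y_j\ge(1-3\delta/8)j\lambda/\kappa$. The probability that (A9) or (A10) fails at some net point is therefore at most
$$10\sum_j(2p)^j(3/\gamma)^{s+j}e^{-y_j}\le10\sum_{j\ge1}\exp\Big[-j\Big\{\frac{\delta\lambda}{8\kappa}-\log\frac6\gamma\Big\}\Big]\to0.$$
Apply Lemma 6 to $-\Delta$ and to $D$, and use Step 1. With probability tending to one, (A9) extends to the whole of each ball, with its last two terms replaced by $C\gamma r_j$. Choose $\gamma=\gamma(F,\delta)$ so that $C\gamma r_j\le\delta\lambda j/16$. Then, simultaneously for all $j$ and all $V\in\mathcal V_j$,
$$\Delta(v)\le(1-\delta/16)\lambda j-c_1D(v)\qquad\{v\in V,\ D(v)\le r_j\}.\tag{A11}$$
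By (A8), $\Delta(v)\le-(1+\delta/16)\lambda j$ for all $v\in V$ with $D(v)\ge r_j$.

*Step 4: comparison of models.* Suppose also that $C_0\ge2/c_1$. For a candidate $A\ne S$, let $k=|A\setminus S|$, $l=|S\setminus A|$ and $j=k+l$. Let $v=X_Ab-X\beta$, where $b$ attains $W_A$. This vector lies in a member of $\mathcal V_j$. Since $W_S\le W(\epsilon)$, the criterion at $A$ exceeds that at $S$ by at least $-\Delta(v)+\lambda(k-l)$.

If $D(v)\ge r_j$, this quantity is at least $\delta\lambda j/16$. Otherwise, (A11) and (5) bound it below by
$$\delta\lambda j/16-2\lambda l+c_1\Gamma_A\ge\delta\lambda j/16.$$
Thus $S$ is the unique minimizer. Because $|k-l|\le j$, it remains so under any penalty within $\delta\lambda/32$ of $\lambda$. □

*Proof of Theorem 3.* (a) Choose $\kappa'$ with $\limsup\lambda/\log p<\kappa'<\tau_*$, and $t$ with $Ee^{\ell_t(\epsilon_1)/\kappa'}>1$. The function $\theta\mapsto Ee^{\theta\ell_t(\epsilon_1)}$ is convex, and at zero it has value one and negative slope. It therefore equals one at $1/\kappa$ for some $\kappa>\kappa'$, and its slope $a$ there is positive. Put $N=\kappa'\log p/a$ and $\pi=N/n\to0$.

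Let $x$ have independent Bernoulli$(\pi)$ entries, independent of $\epsilon$, and condition on $\epsilon$. Consider the tilted law under which the entries have success probabilities $\pi_i=\pi e^{\ell_t(\epsilon_i)/\kappa}$. By the law of large numbers for the errors and Chebyshev's inequality, the event
$$\sum_ix_i=N+o(N),\qquad\sum_ix_i\ell_t(\epsilon_i)=aN+o(N)\tag{A12}$$
has tilted probability tending to one, for suitable deterministic $o(N)$ terms. On this event, the log-likelihood ratio of the tilted law to the original law is
$$\kappa^{-1}\sum_ix_i\ell_t(\epsilon_i)-\sum_i(\pi_i-\pi)+O(n\pi^2)=aN/\kappa+o(N).$$
For a set of $\epsilon$ of probability tending to one, (A12) thus has original conditional probability at least $p^{-\kappa'/\kappa-o(1)}$.

Take $p$ independent copies of $x$ as the columns of $X$. With probability tending to one, some column satisfies (A12). For $v=tx$ we have $\|H\|_1\le|t|\sum_ix_i$ and $\|H\|_2^2\le|t|(\sum_ix_i)^2$. By (A6), that column has
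$$\Delta(tx)=\{\kappa'+o_p(1)\}\log p>\lambda,$$
so it is preferred to the empty model. Averaging over $X$ gives deterministic designs with the same property.

(b) Take the columns $u_1,\ldots,u_m$, where $m=\min(n,p)$, and let any other columns be zero. Put $y=(1+\delta)\lambda/\sqrt3$. For each $i$ with $|\epsilon_i|>y$,
$$\Delta(\epsilon_iu_i)=\frac{\sqrt3}n\sum_{j\ne i}(|\epsilon_i-\epsilon_j|-|\epsilon_j|)\ge\sqrt3|\epsilon_i|\Big\{1-\frac1n-\frac2n\sum_j\min\Big(\frac{|\epsilon_j|}y,1\Big)\Big\}.$$
The factor in braces does not depend on $i$ and tends to one in probability. The probability that such an $i\le m$ exists does not tend to zero, so the criterion is inconsistent.

(c) The construction is an incidental-parameter example in the manner of Neyman & Scott (1948). Let the true columns be $u_{2l}-u_{2l-1}$ $(l=1,\ldots,s)$. Add the column $z=u_1+\cdots+u_{2s}$, and let any others be zero. The nonzero columns and $1_n$ are linearly independent, so (2) gives (5) for large coefficients.

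Since $W$ is convex and permutation invariant, an optimal fit of $S$ replaces both errors in pair $l$ by their mean $\bar\epsilon_l$. By hypothesis, there is $t$ with
$$a=E(|\bar\epsilon_1-\epsilon_3|-|\bar\epsilon_1-t-\epsilon_3|)>0.$$
Adding $tz$ to the fit reduces the dispersion by
$$\frac{2\sqrt3}n\sum_{l\le s}\sum_{j>2s}(|\bar\epsilon_l-\epsilon_j|-|\bar\epsilon_l-t-\epsilon_j|)=2\sqrt3s(1-2s/n)\{a+o_p(1)\},$$
because the summands are bounded. With probability tending to one this exceeds $3as/2$, so $c=a$ suffices. □

*Proof of Corollary 2.* For (a), use Theorem 2 with $M=\infty$, $\kappa=\tau_*+\delta$ and $\delta$ small, together with Theorem 3(a).

For (b), necessity is Theorem 3(b). For sufficiency, put $L(x)=-\log\mathrm{pr}(|\epsilon_1|>x)$ and $M=(1-\delta)\lambda/\sqrt3$. Then $L(M)\ge\log p$ for large $n$. Choose $\zeta\in(0,1/3]$ with $(1+3\zeta)(1-\delta)<1$. The function $L(x)/x$ is regularly varying with negative index, so Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives
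$$L(x)/x\ge(1-\zeta)L(M)/M\quad(x_0\le x\le M)$$
for some $x_0$. Let $\kappa=(1+3\zeta)\sqrt3M/L(M)$, which tends to infinity. Lemma 2 gives $\tau(M)\le\kappa$, and $\kappa\log p\le(1+3\zeta)(1-\delta)\lambda$. Since $s=o(\log p)$, Theorem 2(a) applies with a sufficiently small value of its parameter $\delta$.

In (c), $L$ is slowly varying, and constant factors multiplying $\lambda$ do not affect the conditions in (b). □

*Proof of Proposition 1.* (a) Monotonicity is immediate. Finiteness follows from (A2) and Lemma 1, as does the limit when $\tau=0$. If $\tau>0$, then $\ell_t(\epsilon_1)/t$ converges boundedly, as $t\to0$, to $\sqrt3\{2F(\epsilon_1)-1\}$, whose second moment is one. Hence
$$Ee^{\ell_t(\epsilon_1)/\kappa}=1+\frac{t^2}{2\kappa}\Big(\frac1\kappa-\frac1\tau\Big)+o(t^2),$$
which gives the limit.

(b) Use (A3) in one direction, and Lemma 2 with $M=\infty$ in the other.

(c) The ratio $\tau_*/\tau$ is scale invariant, and $\tau_*\ge\tau$ by (a). For the standard logistic law, $\tau=\sqrt3$ and $f\propto e^{-\rho/\sqrt3}$. Thus $Ee^{\ell_t(\epsilon_1)/\sqrt3}=\int f(x-t)\,dx=1$ for all $t$.

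For the standard Laplace law, $\tau=2/\sqrt3$ and $\rho(x)=\sqrt3(|x|+e^{-|x|}-1)$. By (A3), $\tau_*\ge\sqrt3$. Both $fe^{\rho/\sqrt3}$ and $e^{-\rho/\sqrt3}$ are even and decreasing in $|x|$. Their convolution is therefore largest at zero, where it equals one, and so $\tau_*=\sqrt3$.

For the standard normal law, put $\Psi=\rho/\tau$, $\psi=\Psi'$ and $m(t)=Ee^{\ell_t(\epsilon_1)/\tau}$. The function $m$ is even and $m(0)=1$. For $t>0$, differentiation of the convolution $m=(fe^\Psi)*e^{-\Psi}$ gives
$$m'(t)=\int_0^\infty\{\psi(x)-x\}\psi(x)f(x)J(x)\,dx,\qquad J=2e^{-b}\,\frac{\sinh a}a\,\frac a\psi,$$
where
$$a(x)=\tfrac12\{\Psi(x+t)-\Psi(x-t)\},\qquad b(x)=\tfrac12\{\Psi(x+t)+\Psi(x-t)\}-\Psi(x).$$

We check that $J$ increases on $(0,\infty)$. The function $a$ is positive and increasing there. The function $b$ is decreasing, since it is a convolution of $\psi'\propto f$ with a symmetric triangular kernel. The ratio $a/\psi$ is increasing, because $a(0)=\psi(0)=0$ and $a'(x)/\psi'(x)=\int_0^te^{-u^2/2}\cosh(xu)\,du$ is increasing.

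Next, $E\psi(\epsilon_1)^2=\tau^{-2}=E\psi'(\epsilon_1)=E\{\epsilon_1\psi(\epsilon_1)\}$. Hence the integral above vanishes when $J$ is replaced by a constant. By concavity, $\psi(x)-x$ changes sign once on $(0,\infty)$, from positive to negative. It follows that $m'(t)\le0$, and so $\tau_*=\tau$. □
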